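# The Whole Pareto Frontier from Few Models: Nearly Tight Bounds for Two-Phase Multi-Objective Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking system with $k$ objectives has a continuum of tradeoffs, and stochastic label aggregation trains a separate model for each. Two-phase model combination offers an alternative: keep a fixed library of models, and let only a second model, which reads their outputs, depend on the tradeoff. We determine how large the library must be. For the pairwise loss, every model class contains $O(k\sqrt{\log(1/\varepsilon)}/\varepsilon)$ models whose combination comes within $\varepsilon$ of the best model in the class, for all tradeoffs at once. No assumption is made on the class or on the data. We show that $\Omega(k/\varepsilon)$ models can be necessary once $k$ is at least logarithmic in $1/\varepsilon$, and that random mixing can require exponentially many in $k$. The upper bound improves on the $O(k/\varepsilon^2)$ that follows from multiaccuracy and omniprediction. It comes from a general selection theorem, which also covers NDCG and other top-$r$ metrics. With a few more logarithmic factors, the pairwise second phase has polynomial size and can be learned from polynomially many queries, each labeled for one objective.

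## CCS CONCEPTS

• **Information systems → Learning to rank**; • **Theory of computation → Machine learning theory**.

## KEYWORDS

multi-objective ranking optimization, two-phase model combination, Pareto frontier, martingale inequalities

## 1 INTRODUCTION

A product search engine is judged by relevance, purchases, freshness, return rates and many other signals [16]. These objectives conflict, and the preferred balance between them varies across markets and over time. The operator therefore wants access to the whole *Pareto frontier*, at a cost that stays manageable as objectives are added.

Carmel, Haramaty, Lazerson and Lewin-Eytan [5] showed how to reach a given tradeoff with a single-objective learner. Their *stochastic label aggregation* labels each query according to a randomly chosen objective. Each tradeoff then has its own model, and intermediate points are obtained by *mixed models*, which pick a trained model at random for each query.

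Their best empirical results came from a second idea, *two-phase model combination*. A few first-phase models are trained once, and a small second-phase model is trained on their outputs for each tradeoff. Their theory does not cover this architecture, and it leaves a basic question open. The second phase can use only what the first phase passes to it. How many first-phase models are needed so that no part of the frontier is lost?

In this work we answer the question up to the square root of a logarithm. For $k$ objectives and accuracy $\varepsilon$, about $k/\varepsilon$ models are sufficient, and in the worst case they are necessary (Table 1). One library serves all queries and all tradeoffs. It can be chosen among the models that stochastic label aggregation produces, whatever learner is used.

**Table 1: Library size for the whole frontier, pairwise loss**

| Use of the library | Number of models | Source |
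|---|---|---|
| Mixed models | $O_k(\varepsilon^{-(k-1)/2})$ | follows from [3] |
| Mixed models | $\exp(\Omega(\min\{k,\varepsilon^{-2}\}))$ | Proposition 3 |
| Two-phase, by multiaccuracy | $O(k/\varepsilon^2)$ | method of [10, 12, 20] |
| Two-phase | $O(k\sqrt{\log(1/\varepsilon)}/\varepsilon)$ | Theorem 2 |
| Two-phase, $k\ge 72\ln(2/\varepsilon)$ | $\Omega(k/\varepsilon)$ | Theorem 3 |

The main difficulty is to get below $1/\varepsilon^2$. The usual argument charges each added model to the squared error of a label estimate, and a model that improves a ranking by $\varepsilon$ may reduce that error by only $\varepsilon^2$. We instead compare the effect of a model with the recent fluctuations of the estimate. A model matters only when it pushes the estimate across a decision boundary. The estimate is a martingale, so if it keeps fluctuating near a boundary, it often crosses it. Those crossings are gains that the library has already collected.

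Our results are theoretical, and the constants are not optimized. They bound the number of models that are kept. They do not bound the time needed to search for them.

## 2 RELATED WORK

Multi-objective ranking has been approached by aggregating labels [5, 18], by combining models [5, 13], and by imposing constraints [16]. Lukasik et al. [15] compare the Bayes-optimal scorers of loss aggregation and label aggregation. Wegel et al. [22] show that for Bregman losses, the Bayes-optimal predictors of the single objectives, together with unlabeled data, suffice to learn the tradeoffs. They also show that this fails for the zero-one loss. We consider discontinuous ranking losses, and our classes need not contain a Bayes-optimal model.

Small approximate Pareto sets were studied by Papadimitriou and Yannakakis [17], and their convex version by Diakonikolas and Yannakakis [7]. Recent work applies such covers to collections of learned models [14, 21]. In this line of work a tradeoff is served by one stored solution or by a mixture, and the worst-case bounds are exponential in $k$. Polytope approximation [3] gives the exponent $(k-1)/2$ in Table 1.

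The work closest to ours concerns omniprediction [10, 11], where one predictor is post-processed to compete with a class under many losses. It builds on the regularity lemma of Trevisan, Tulsiani and Vadhan [20] and on multicalibration [12]. Their squared-error argument gives a library of $O(k/\varepsilon^2)$ models for our problem. To our knowledge this is the best previous bound that is polynomial in $k$. For a single binary label the tradeoffs form a line, and one can combine the optimal models on a grid [9]. Casacuberta et al. [6] show that, with a conditional multiaccuracy oracle, smooth losses take $\Theta(1/\varepsilon)$ calls and general losses take $\Theta(1/\varepsilon^2)$. We show that when the models may be chosen freely, non-smooth losses need only about $1/\varepsilon$ models per objective.

Our main proof uses two known tools: the matrix square-root potential from the analysis of AdaGrad [8], and Burkholder's weak-type inequality [4]. The rounding of a tournament to a ranking is known from Ailon and Mohri [1]. The fitting step in the appendix is the standard update of [12, 20].

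## 3 MULTI-OBJECTIVE RANKING WITH A LIBRARY

### 3.1 Background

*3.1.1 Models and Costs.* A random instance consists of a query with $n\ge2$ products, its features $x$, and $k$ label vectors $\ell_1,\dots,\ell_k\in[0,1]^n$. Their joint distribution is arbitrary. A model $M$ maps $x$ to a ranking of the products, and $\mathscr M$ is an arbitrary nonempty class of models. For a loss with values in $[0,1]$, let
$$\mathrm{Cost}_i(M)=\mathbb E\,[\mathrm{Loss}(\ell_i,M(x))].$$
A *tradeoff* is a probability vector $\alpha\in\mathbb R^k$, and $\mathrm{Cost}_\alpha=\sum_i\alpha_i\mathrm{Cost}_i$. This is the cost under stochastic label aggregation with parameter $\alpha$ [5, Proposition 3]. A mixed model is a distribution over models, and its costs are the corresponding averages.

*3.1.2 Losses.* The *pairwise loss* is
$$\mathrm{Loss}(\ell,\pi)=\binom n2^{-1}\sum_{u\text{ above }v\text{ in }\pi}(\ell(v)-\ell(u))_+ .$$
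For binary labels it is the fraction of pairs that are in the wrong order.

A loss has *type* $(D,m)$ if $\mathrm{Loss}(\ell,\pi)=c(\ell)-\phi(\ell)\cdot\psi(\pi)$, where $\phi$ and $\psi$ take values in $\mathbb R^D$, $\phi$ is bounded, and $\psi$ takes at most $m$ values. The losses $1-\mathrm{NDCG@}r$ and $1-\mathrm{P@}r$ have type $(n,n^r)$, with $\phi$ listing the normalized gains and $\psi$ the discounts. Any loss that depends only on the top $r$ positions has type $(n^r,n^r)$.

### 3.2 Two-Phase Models

A *library* is a finite set $S\subseteq\mathscr M$. A *two-phase model* over $S$ is a ranker of the form $F((M(x))_{M\in S})$, for a function $F$. It sees the rankings produced by the library and has no other access to $x$. We say that $S$ *$\varepsilon$-spans* $\mathscr M$ if for every tradeoff $\alpha$ there is a two-phase model $F_\alpha$ over $S$ with
$$\mathrm{Cost}_\alpha(F_\alpha)\le\inf_{M\in\mathscr M}\mathrm{Cost}_\alpha(M)+\varepsilon .$$
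In [5] the second phase sees scores. Our upper bounds need only the rankings, and our lower bound holds with scores as well.

### 3.3 Selecting the Library

We describe the selection in a more general setting. Let $y$ be a bounded random vector in $\mathbb R^d$. Let $\mathscr H$ be any family of finite-valued random variables on the same probability space, called *signals*. A *menu* is a finite nonempty set $B\subset\mathbb R^d$ such that $|(b-b')\cdot y|\le1$ almost surely, for all $b,b'\in B$. For a finite $S\subseteq\mathscr H$, put
$$Y_S=\mathbb E[y\mid S],\qquad V_B(S)=\mathbb E\max_{b\in B}\,b\cdot Y_S .$$
Thus $V_B(S)$ is the best expected payoff $b\cdot y$ when $b$ is chosen after observing the signals in $S$.

Let $\Sigma=\mathbb E[yy^\top]$. We replace $y$ by $\Sigma^{-1/2}y$, using the pseudo-inverse if needed, and each $b$ by $\Sigma^{1/2}b$. The payoffs do not change, and now
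$$\mathbb E\|y\|^2\le d,\qquad \|b-b'\|\le 1\quad\text{for all } b,b' \text{ in the same menu}.\tag{1}$$

Fix $\kappa=1/2700$. For a positive semidefinite matrix $A$ and a vector $\Delta$, define
$$\rho(A,\Delta)=\operatorname{tr}\big[(A+\Delta\Delta^\top)^{1/2}\big]-\operatorname{tr}\big[A^{1/2}\big]\ \ge 0 .$$
A *round* with accuracy $\eta\in(0,1]$ and menu size $m\ge 2$ extends the current set $S$. It consists of $L=2\lceil\log_2(m/\eta)\rceil$ consecutive *epochs*, each of which runs as follows.

1. Reset the random matrix $A$ to $0$.
2. For $h\in\mathscr H$ write $\Delta_h=Y_{S\cup\{h\}}-Y_S$. While some $h$ satisfies $\mathbb E\,\rho(A,\Delta_h)>\kappa\eta/4$, add $\Delta_h\Delta_h^\top$ to $A$ and add $h$ to $S$.

On each instance, $A$ records how the estimate $Y_S$ has moved during the current epoch. The procedure never looks at a menu or a tradeoff.

## 4 THEORETICAL ANALYSIS

### 4.1 Solution Concept

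Spanning is defined through weighted sums. The next proposition shows that it captures the entire frontier, including Pareto-optimal models that minimize no weighted sum.

**Proposition 1.** *A library $S$ $\varepsilon$-spans $\mathscr M$ if and only if, for every mixed model $M^*$ over $\mathscr M$, some mixture $F^*$ of at most $k$ two-phase models over $S$ satisfies $\mathrm{Cost}_i(F^*)\le\mathrm{Cost}_i(M^*)+\varepsilon$ for all $i$.*

*Proof.* There are finitely many two-phase models over $S$. Consider the zero-sum game in which the minimizer chooses $F$, the maximizer chooses $i$, and the payoff is $\mathrm{Cost}_i(F)-\mathrm{Cost}_i(M^*)$. If $S$ $\varepsilon$-spans $\mathscr M$, every mixed strategy $\alpha$ of the maximizer has a reply with payoff at most $\varepsilon$. So the value is at most $\varepsilon$. The maximizer has $k$ pure strategies, hence the minimizer has an optimal strategy supported on at most $k$ models.

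Conversely, take $M^*=M\in\mathscr M$ and average the $k$ inequalities with weights $\alpha$. This gives $\min_F\mathrm{Cost}_\alpha(F)\le\mathrm{Cost}_\alpha(M)+\varepsilon$ for every $M$. □

### 4.2 Small Libraries Span the Frontier

*4.2.1 Two Lemmas.* The first lemma shows that an update with small $\rho$ is small, in every direction, compared with the movement recorded in $A$.

**Lemma 1.** *If $\|v\|\le1$, then $|v\cdot\Delta|\le\kappa\sqrt{v^\top Av}+\frac4\kappa\,\rho(A,\Delta)$.*

*Proof.* By continuity we may assume that $A$ is positive definite. Put $A'=A+\Delta\Delta^\top$, $\sigma=\sqrt{v^\top Av}$ and $z=|v\cdot\Delta|$. The map $A\mapsto\operatorname{tr}A^{1/2}$ is concave, with gradient $\frac12A'^{-1/2}$ at $A'$. Hence $\rho\ge\frac12\Delta^\top A'^{-1/2}\Delta$. By Cauchy–Schwarz,
$$z^2\le(v^\top A'^{1/2}v)(\Delta^\top A'^{-1/2}\Delta)\le 2\rho\sqrt{v^\top A'v}\le2\rho(\sigma+z).$$
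If $z>\kappa\sigma$, then $\sigma+z\le2z/\kappa$, and so $z\le4\rho/\kappa$. □

We use Burkholder's inequality [4, Theorem 3.1]: for every real martingale $f_0,\dots,f_T$ and every $\lambda>0$,
$$\Pr\Big[\Big(f_0^2+\sum_{t=1}^T(f_t-f_{t-1})^2\Big)^{1/2}>\lambda\Big]\le\frac{3\,\mathbb E|f_T|}{\lambda}.\tag{2}$$

**Lemma 2.** *Let $(G_t)$ and $(N_t)$ be martingales for a filtration of finite $\sigma$-algebras, with $N_t\ge\max\{|G_t|,\eta\}$ and $\mathbb EN_0\le4$. Fix times $t_0\le\dots\le t_L$, and let*
$$\sigma_j^2=\sum_{t_{j-1}<t\le t_j}(G_t-G_{t-1})^2 .$$
*Call epoch $j$ calm if $\kappa\sigma_j\le N_{t_j}$. The probability that at least $L/2$ of the $L$ epochs are not calm is at most $2^{1-L}/\sqrt\eta$.*

*Proof.* Let $\mathbb E'$ denote expectation conditioned on the past at time $t_{j-1}$, and let $N=N_{t_{j-1}}$. Since $\mathbb E'|G_{t_j}|\le N$, inequality (2) gives
$$\mathbb E'\sqrt{\sigma_j}\le\int_0^\infty\min\{1,3N/u^2\}\,du=2\sqrt{3N}.$$
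Let $I_j$ indicate that epoch $j$ is not calm. Then $16^{I_j}\sqrt{N_{t_j}}\le\sqrt{N_{t_j}}+15\sqrt{\kappa\sigma_j}$. By Jensen's inequality,
$$\mathbb E'\Big[16^{I_j}\sqrt{N_{t_j}}\Big]\le(1+30\sqrt{3\kappa})\sqrt N=2\sqrt N .$$
Therefore $W=16^{I_1+\dots+I_L}\sqrt{N_{t_L}}$ has expectation at most $2^{L+1}$. On the event in question, $W\ge4^L\sqrt\eta$. Markov's inequality completes the proof. □

*4.2.2 The Selection Theorem.* Up to a small error, one round collects a quarter of the advantage of every signal on every menu.

**Proposition 2.** *Suppose a round with accuracy $\eta$ extends $S$ to $S'$. Then $|S'\setminus S|\le4d\sqrt L/(\kappa\eta)$. Moreover, for every $h\in\mathscr H$ and every menu $B$ with $|B|\le m$,*
$$V_B(\{h\})-V_B(S)\le4\big(V_B(S')-V_B(S)\big)+5\eta .$$

*Proof.* Let $\mathcal F_t$ be generated by $S$ and the first $t$ added signals, and let $Y_t=\mathbb E[y\mid\mathcal F_t]$. Let $t_0=0$, let $t_j$ be the time at which epoch $j$ ends, and let $A_j$ be the value of $A$ at that moment. The added signals and the times $t_j$ are deterministic.

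*Size.* Martingale increments are orthogonal, so (1) gives
$$\sum_j\mathbb E\operatorname{tr}A_j=\sum_t\mathbb E\|Y_t-Y_{t-1}\|^2\le d .$$
Cauchy–Schwarz over the $dL$ eigenvalues yields $\sum_j\mathbb E\operatorname{tr}A_j^{1/2}\le d\sqrt L$. The same bound holds at every intermediate moment, and each addition raises the left side by more than $\kappa\eta/4$. So the round terminates within the stated number of additions.

*Progress.* Fix $h$ and $B$. Let $a\in B$ be an $\mathcal F_0$-measurable maximizer of $a\cdot Y_0$. Let $b_h\in B$ be a function of $h$ with $\mathbb E[b_h\cdot y]=V_B(\{h\})$. For each fixed $b\in B$, define the martingales
$$G^b_t=(b-a)\cdot Y_t,\qquad \gamma_t=\mathbb E\Big[\max_{b'\in B}G^{b'}_{t_L}\,\Big|\,\mathcal F_t\Big],\qquad N^b_t=2\gamma_t-G^b_t+\eta .$$
For every $t$, we have $\mathbb E\gamma_t=\Gamma$, where $\Gamma=V_B(S')-V_B(S)$. Since $a\in B$, we have $\gamma_t\ge\max\{G_t^b,0\}$, and so $N^b_t\ge|G^b_t|+\eta$. Since $|G_t^b|\le 1$, we also have $N_0^b\le4$.

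Lemma 2 therefore applies to each $b$, with $(\sigma^b_j)^2=(b-a)^\top A_j(b-a)$. Outside an event of probability $m2^{1-L}/\sqrt\eta\le\eta$, every $b\in B$ has at least $L/2$ calm epochs.

Set $w_j=2/L$ if epoch $j$ is among the first $L/2$ epochs that are calm for $b_h$, and $w_j=0$ otherwise. The weight $w_j$ is determined by $\mathcal F_{t_j}$ and $h$. Also $\sum_jw_j\le1$, with equality outside an event of probability $\eta$. Write $\Delta_j=\mathbb E[y\mid\mathcal F_{t_j},h]-Y_{t_j}$. Then
$$V_B(\{h\})-V_B(S)=\mathbb E[(b_h-a)\cdot y]\le\eta+\sum_{j=1}^L\mathbb E\big[w_j\,(b_h-a)\cdot(Y_{t_j}+\Delta_j)\big].\tag{3}$$
When $w_j>0$, Lemma 1 and the definition of a calm epoch give
$$(b_h-a)\cdot(Y_{t_j}+\Delta_j)\le G^{b_h}_{t_j}+\kappa\sigma_j^{b_h}+\tfrac4\kappa\rho(A_j,\Delta_j)\le2\gamma_{t_j}+\eta+\tfrac4\kappa\rho(A_j,\Delta_j).$$
The last expression is always nonnegative. Its expectation is at most $2\Gamma+2\eta$, because $h$ failed the selection test when epoch $j$ ended. Since $w_j\le2/L$, the sum in (3) is at most $4\Gamma+4\eta$. □

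**Theorem 1.** *For every $y$, $\mathscr H$, $m\ge2$ and $\varepsilon\in(0,1/2]$, there is a set $S\subseteq\mathscr H$ of size*
$$O\!\left(\frac{d\sqrt{\log(m/\varepsilon)}}{\varepsilon}\right)$$
*such that $V_B(S)\ge V_B(\{h\})-\varepsilon$ for all $h\in\mathscr H$ and all menus $B$ with $|B|\le m$. The implied constant is absolute.*

*Proof.* Start from $S_0=\emptyset$. Obtain $S_{r+1}$ from $S_r$ by a round with accuracy $\eta_r=(7/8)^r/10$. Fix $h$ and $B$, and let $g_r=V_B(\{h\})-V_B(S_r)$. Then $g_0\le1$, and Proposition 2 gives $g_{r+1}\le\frac34g_r+\frac54\eta_r$. By induction, $g_r\le(7/8)^r$.

Stop at the first $R$ with $(7/8)^R\le\varepsilon$. All the accuracies used exceed $\varepsilon/10$ and decrease geometrically, so $\sum_{r<R}1/\eta_r=O(1/\varepsilon)$. The size bound follows from Proposition 2. □

In the language of Blackwell [2], the selected signals together are almost as informative as any one signal in the family, for all decision problems with at most $m$ actions.

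*4.2.3 Application to Ranking.*

**Theorem 2.** *For every data distribution, every class $\mathscr M$ and every $\varepsilon\in(0,1/2]$, there is a library that $\varepsilon$-spans $\mathscr M$ and has size*

*(a) $O\big(k\sqrt{\log(1/\varepsilon)}/\varepsilon\big)$ for the pairwise loss, independently of $n$;*

*(b) $O\big(kD\sqrt{\log(m/\varepsilon)}/\varepsilon\big)$ for a loss of type $(D,m)$.*

*In particular, $O\big(kn\sqrt{r\log n+\log(1/\varepsilon)}/\varepsilon\big)$ models suffice for NDCG@$r$ and P@$r$.*

*Proof.* (a) Draw a uniform pair of indices $u<v$, independently of the instance, and let $y_i=\ell_i(u)-\ell_i(v)$. The *vote* $h_M$ equals $1$ if $M$ ranks $u$ above $v$, and $-1$ otherwise. Since $(-hy_i)_+=(|y_i|-hy_i)/2$ for $h=\pm1$,
$$\mathrm{Cost}_\alpha(M)=c_\alpha-\tfrac12\mathbb E[h_M\,\alpha\cdot y],\tag{4}$$
where $c_\alpha$ does not depend on $M$. Apply Theorem 1 to the votes, with $d=k$ and the menus $\{\pm\alpha/2\}$. We obtain a library $S$ and, for each $\alpha$, a rule $s=\pm1$ that depends only on the library's votes and satisfies
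$$\tfrac12\mathbb E[s\,\alpha\cdot y]\ge\tfrac12\mathbb E[h_M\,\alpha\cdot y]-\varepsilon\quad\text{for all }M\in\mathscr M .$$

Applying the rule to every pair gives a tournament $(s_{uv})$, with $s_{vu}=-s_{uv}$. Its score vector is $q_u=\sum_{v\ne u}s_{uv}$. For every $\xi\in\mathbb R^n$,
$$\xi\cdot q=\sum_{u<v}s_{uv}(\xi_u-\xi_v)\le\sum_{u<v}|\xi_u-\xi_v| .$$
The ranking that sorts $\xi$ attains the right side. Hence $q$ is a convex combination of score vectors of rankings, and we output a random ranking from this combination.

Taking $\xi=\ell_i$ shows that the cost in (4) depends on a tournament only through its score vector, and that the dependence is affine. So the random ranking has cost $c_\alpha-\frac12\mathbb E[s\,\alpha\cdot y]$. It is a mixture of two-phase models, and one of them is at least as good for this $\alpha$.

(b) Let $y=(\phi(\ell_1),\dots,\phi(\ell_k))\in\mathbb R^{kD}$, and take the rankings $M(x)$ as signals. For each $\alpha$, the vectors $(\alpha_1\psi(\pi),\dots,\alpha_k\psi(\pi))$ form a menu of size at most $m$, because the losses lie in $[0,1]$. Apply Theorem 1. □

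We may take $\mathscr M$ to be the family $\{M_\alpha\}$ that a given learner produces under stochastic label aggregation. A library of such models then matches every $M_\alpha$ at its own tradeoff, up to $\varepsilon$. This holds whether or not the learner finds a global optimum.

### 4.3 Optimality

*4.3.1 Near-Optimality of the Library Size.*

**Theorem 3.** *Let $\varepsilon\le1/24$ and $k\ge72\ln(n/\varepsilon)$. For P@1 there are a distribution with binary labels and a class $\mathscr M$ such that every library that $\varepsilon$-spans $\mathscr M$ has at least $k(n-1)/(48\varepsilon)$ models. With $n=2$, the same holds for the pairwise loss.*

*Proof.* Let $C=\lceil1/(12\varepsilon)\rceil-1$, so that $1/(24\varepsilon)\le C<1/(12\varepsilon)$. Let $s=\lceil8\ln(n/\varepsilon)\rceil$, so that $4s\le k/2$.

By Hoeffding's inequality, at most a fraction $e^{-s/8}$ of the words in $[4]^s$ agree with a given word in more than $s/2$ places. A greedy choice therefore gives at least $n/\varepsilon$ subsets of $[4s]$, each of size $s$, with pairwise intersections of size at most $s/2$. Assign a distinct such set $T_{c,p}$ to each $c\in[C]$ and each product $p<n$.

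A query belongs to a uniformly random category $c\in[C]$. For $j\le4s$, set $\ell_j(n)=1$, and set $\ell_j(p)=\mathbf 1[j\in T_{c,p}]$ for $p<n$. For $i>4s$, all the labels $\ell_i(p)$ are independent fair bits. The features reveal the category and the labels of the products $p<n$.

The class has one model $M_{c,p,i}$ for each $c\in[C]$, $p<n$ and $i>4s$. It gives score $1$ to product $n$. It gives score $2$ to product $p$ if the category is $c$ and $\ell_i(p)=1$. All other scores are $0$, and ties are broken by index. There are at least $k(n-1)/(48\varepsilon)$ models, and we show that each is needed.

Let $\alpha$ put weight $1/3$ on objective $i$ and spread weight $2/3$ evenly over $T_{c,p}$. Given the features, the expected aggregated label is:

- $5/6$ for product $n$;
- $2/3+\ell_i(p)/3$ for product $p$ in category $c$;
- at most $2/3$ in every other case.

Thus $M_{c,p,i}$ has expected precision $5/6+1/(12C)$.

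Within category $c$, the scores of all other models are jointly independent of $\ell_i(p)$. Given these scores and the category, every product therefore has expected aggregated label at most $5/6$. A library that omits $M_{c,p,i}$ loses at least $1/(12C)>\varepsilon$ at this tradeoff.

For $n=2$, the pairwise loss and $1-\mathrm{P@}1$ differ by a term that does not depend on the ranking. □

*4.3.2 Sub-Optimality of Mixed Models.* Without the second phase, no bound polynomial in $k$ and $1/\varepsilon$ is possible.

**Proposition 3.** *Let $s=\lfloor\min\{k/2,\,1/(100\varepsilon^2)\}\rfloor\ge1$. For the pairwise loss there are a distribution and a class such that any library whose mixtures come within $\varepsilon$ of the optimum at every tradeoff has at least $e^{s/8}$ models.*

*Proof.* Let $n=2$, let the features be a uniform $z\in\{\pm1\}^s$, and let $\mathscr M$ contain all rankers. Choose binary labels whose differences are $y=(z,-z,0,\dots,0)$. For each $\xi\in\{\pm1\}^s$ there is a tradeoff with $\alpha\cdot y=\xi\cdot z/s$. The best vote achieves $\mathbb E[h\,\xi\cdot z]=\mathbb E|\xi\cdot z|$, which is at least $\sqrt{s/2}$ by the sharp Khintchine inequality [19].

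At a fixed tradeoff, a mixture is no better than its best member. By (4), for each $\xi$ the library must contain a vote $h$ such that $v_h=\mathbb E[hz]$ satisfies
$$\xi\cdot v_h\ge\sqrt{s/2}-2\varepsilon s\ge\sqrt s/2 .$$
Bessel's inequality gives $\|v_h\|\le1$. By Hoeffding's inequality, one vote serves at most a fraction $e^{-s/8}$ of the vectors $\xi$. □

*Discussion:* Multiaccuracy cannot yield Theorem 2. It asks for an estimate $Y$ with $|\mathbb E[h(y_i-Y_i)]|\le\varepsilon$ for all $h$ and $i$. In the standard hard example, each $y_i$ is the majority of its own $s$ independent fair votes, where $s<1/(2\varepsilon^2)$ is odd. Every vote has correlation above $\varepsilon$ with its label, so a multiaccurate estimate must use all $ks$ votes. Our library does not reproduce such correlations. It gains enough from the signals it keeps to offset the advantage of any one model it omits.

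## 5 A COMPACT SECOND PHASE

Theorem 2 allows the second phase to be an arbitrary table, which may be too large to store or learn. For the pairwise loss this can be avoided. Let $\Lambda$ be the set of tradeoffs whose coordinates are multiples of $1/\lceil2k/\varepsilon\rceil$. Round each $\alpha$ to a point $\bar\alpha\in\Lambda$ with $\|\alpha-\bar\alpha\|_1\le\varepsilon/2$.

**Theorem 4.** *For the pairwise loss and $\varepsilon\in(0,1/2]$, there are a library of $O(k\log^4(1/\varepsilon)/\varepsilon)$ models and one circuit of size $\mathrm{poly}(k/\varepsilon)$ with the following property. The circuit maps the library's votes on a pair to a vector $Y\in[-1,1]^k$. For every $\alpha$, the tournament $\operatorname{sign}(\bar\alpha\cdot Y)$, rounded to a random ranking as in Theorem 2(a), has cost at most $\inf_{M\in\mathscr M}\mathrm{Cost}_\alpha(M)+\varepsilon$.*

*Proof.* See Appendix A.1. □

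Changing the tradeoff therefore changes only the $k$ weights in the last layer.

**Corollary 1.** *Suppose the votes of $\mathscr M$ have VC dimension $\nu$. With probability at least $2/3$, a library and a circuit as in Theorem 4, with error $2\varepsilon$, can be learned from $\mathrm{poly}(k,\nu,1/\varepsilon)$ queries, each labeled for one uniformly random objective.*

*Proof.* Take one random pair from each of $Q$ queries. If objective $i$ is observed, then $ky_ie_i$ is an unbiased estimate of $y$ with entries bounded by $k$. Let $T$ be the library size. By Sauer's lemma, the rules given by a library, a circuit and a point of $\Lambda$ realize at most $(Q+1)^{\nu T}2^{\mathrm{poly}(k/\varepsilon)}$ patterns on the sample.

For a polynomial $Q$, uniform convergence thus estimates $\frac12\mathbb E[s\,\alpha\cdot y]$ within $\varepsilon/4$ for all these rules, all votes and all $\alpha\in\Lambda$. Choose a library and a circuit that minimize the worst empirical gap on $\Lambda$. The appendix provides a choice whose true gap on $\Lambda$ is at most $\varepsilon/2$, so the chosen one has true gap at most $3\varepsilon/2$ there. Rounding $\alpha$ adds at most $\varepsilon/2$. □

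## 6 SUMMARY

We showed that two-phase model combination recovers the entire Pareto frontier of any model class from about $k/\varepsilon$ of its members. For the pairwise loss, the bound is tight up to a factor $O(\sqrt{\log(1/\varepsilon)})$ once $k\ge72\ln(2/\varepsilon)$. For P@1 the answer is about $kn/\varepsilon$. Mixed models can require exponentially many members, so the second phase has a provable advantage over mixing.

Three questions remain open. The first is whether the square-root logarithmic factor is needed. The second is the exact exponent of $\varepsilon$ for a small fixed $k$, where our lower bound does not apply. The third is whether such a library can be found with polynomially many calls to an ordinary ranking learner.

## A APPENDIX

### A.1 Proof of Theorem 4

We use $y$ and the votes from the proof of Theorem 2(a). Let $U_\alpha(s)=\frac12\mathbb E[s\,\alpha\cdot y]$ and $\operatorname{sign}(0)=1$. Rounding $\alpha$ changes $U_\alpha$ by at most $\varepsilon/4$. It is therefore enough to construct $Y$ such that
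$$U_\alpha(h)-U_\alpha(\operatorname{sign}(\alpha\cdot Y))\le\varepsilon/2\quad\text{for all }\alpha\in\Lambda\text{ and all votes }h .$$
We follow Proposition 2 with two changes. Fitted predictors replace the conditional expectations, and an explicit stopping rule replaces the weights $w_j$.

*Parameters.* Let $J\ge3$ be the least integer with $33J^22^{-J}\le\varepsilon/2$, and let $\eta=2^{-J}$. We run $4J^2$ rounds. A round has blocks $u=0,\dots,J$, each consisting of $3J$ epochs. An epoch $j$ in block $u$ has threshold $\theta_j=2^u\eta$. The total number of epochs is $P=12J^3(J+1)$. Put
$$T=\left\lceil\frac{4k\sqrt{5P}}{\kappa\eta}\right\rceil=O\!\left(\frac{k\log^4(1/\varepsilon)}{\varepsilon}\right),\qquad\delta=\frac{\eta^2}{T+1}.$$
The predictor $Y_t$ will depend on the first $t$ selected votes, and its coordinates will lie in $\delta\mathbb Z\cap[-1,1]$.

*States.* Fix $\alpha\in\Lambda$, and let $s$ be the sign of $\alpha\cdot Y_t$ at the start of the current round. Define
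$$G=-s\,\alpha\cdot y,\qquad G_t=-s\,\alpha\cdot Y_t .$$
Let $\sigma^2$ be the sum of the squared increments of $G_t$ in the current epoch. Let $\tau$ be the first epoch $j$ of the round at whose end
$$\min\{1,\,G_t+\kappa\sigma\}\le\theta_j.\tag{5}$$
Such an epoch exists, because the last block has threshold $1$.

The *state* $z^\alpha_t$, taken just after step $t$, consists of $s$, $G_t$, $\sigma^2$, and the value of $\tau$ if it is already determined. For $t\le T$ it has $\mathrm{poly}(k/\varepsilon)$ possible values. Closing an epoch or starting a round changes these quantities deterministically. Hence $z^\alpha_{t+1}$ is a function of $z^\alpha_t$ and $\alpha\cdot Y_{t+1}$.

*Construction.* Suppose we are at time $t$ in epoch $j$. For $\alpha\in\Lambda$ and a vote $h$, let $E$ be the event that $h\ne s$, that $\tau$ is not an earlier epoch, and that (5) holds now. If no pair $(\alpha,h)$ satisfies
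$$\mathbb E[\mathbf 1_E(G-\theta_j)]>2\eta,\tag{6}$$
close the epoch. Otherwise select such a pair, add $h$ to the library, and fit $Y_{t+1}$ as follows.

Start from $Y=Y_t$. A *test* is either $\pm s\mathbf 1_E$ for the selected pair, or any $\{\pm1\}$-valued function of $(z_t^\beta,\beta\cdot Y)$ for some $\beta\in\Lambda$. While some test $\varphi$ and coordinate $i$ satisfy $\mathbb E[\varphi(y_i-Y_i)]>\delta$, replace $Y_i$ by $Y_i+\delta\varphi$, clipped to $[-1,1]$. The result is $Y_{t+1}$. The initial predictor $Y_0$ is fitted in the same way from $0$, using constant tests.

Each update lowers $\mathbb E\|y-Y\|^2$ by at least $\delta^2$, so there are at most $k/\delta^2$ updates in total. When a fit ends,
$$\big|\mathbb E[f\cdot(y_i-Y_{t+1,i})]\big|\le\delta\tag{7}$$
for all $i$. This holds for $f=s\mathbf 1_E$ and, by convexity, for every $[-1,1]$-valued function $f$ of $(z_t^\beta,\beta\cdot Y_{t+1})$. In particular, both $Y_t$ and $Y_{t+1}$ are $\delta$-accurate on such functions of $z^\beta_t$.

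*Number of steps.* Suppose that $T+1$ steps occur, and consider the process up to that moment. Write $\Delta=Y_{t+1}-Y_t$. Taking $\beta=e_i$ in (7) gives $|\mathbb E[\Delta\cdot(y-Y_{t+1})]|\le2k\delta$. Hence
$$\mathbb E\|\Delta\|^2\le\mathbb E\|y-Y_t\|^2-\mathbb E\|y-Y_{t+1}\|^2+4k\delta ,$$
and these quantities sum to at most $5k$. Let $A$ accumulate $\Delta\Delta^\top$ within each epoch. As in Proposition 2, the sum of $\mathbb E\operatorname{tr}A^{1/2}$ over all epochs is at most $k\sqrt{5P}$.

Since $G\le1$, condition (6) forces $\theta_j<1$. So $G_t+\kappa\sigma\le\theta_j$ on $E$. By (6) and (7),
$$\eta<\mathbb E[\mathbf 1_E(G_{t+1}-\theta_j)]\le\mathbb E[\mathbf 1_E(|\alpha\cdot\Delta|-\kappa\sigma)].$$
Since $\|\alpha\|\le1$ and $\sigma^2=\alpha^\top A\alpha$, Lemma 1 gives $\mathbb E\rho(A,\Delta)>\kappa\eta/4$ at every step. Thus $(T+1)\kappa\eta/4<k\sqrt{5P}$, which contradicts the choice of $T$.

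The library therefore has at most $T$ models. Each update computes a state from the earlier predictors by rational arithmetic, and then reads a table of polynomial size. So the final predictor has a circuit of size $\mathrm{poly}(k/\varepsilon)$.

*Progress in one round.* Fix $\alpha\in\Lambda$ and a vote $h$. Let $g=U_\alpha(h)-U_\alpha(s)$ be the gap at the start of the round, so that $g=\mathbb E[\mathbf 1_{h\ne s}G]$. When epoch $j$ closes, $E$ equals $\{h\ne s,\ \tau=j\}$ and (6) fails. Summing over the epochs gives
$$g\le\mathbb E\theta_\tau+6J(J+1)\eta.\tag{8}$$
Let $G_{\rm end}$ be the last value of $G_t$ in the round, and let $\Gamma=\mathbb E(G_{\rm end})_+$. Let $s'$ and $g'$ be the sign and the gap at the end of the round. By (7),
$$g-g'=\mathbb E[\mathbf 1_{s'\ne s}G]\ge\mathbb E[\mathbf 1_{s'\ne s}G_{\rm end}]-\delta=\Gamma-\delta.\tag{9}$$

It remains to bound $\mathbb E\theta_\tau$ in terms of $\Gamma$. Replace the sequence of states in this round by the Markov chain with the same initial law and the same one-step transition probabilities. Consecutive pairs of states keep their laws. So the chain obeys the same update rules, and $\tau$ and $G_{\rm end}$ keep their laws.

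In the chain, let $\mu_t=\mathbb E[G_{t+1}-G_t\mid z^\alpha_t]$. By (7), $\mathbb E|\mu_t|\le2\delta$. So $Z=\sum_t|\mu_t|$ satisfies $\mathbb EZ\le2\eta^2$ and $\Pr[Z>\eta]\le2\eta$. In the filtration $(\mathcal F_t)$ of the chain, define the martingales
$$X_t=G_t-\sum_{t'<t}\mu_{t'},\qquad\gamma_t=\mathbb E[(X_{\rm end})_+\mid\mathcal F_t],\qquad N_t=2\gamma_t-X_t+\eta ,$$
where the sum runs over the steps of the round. Then $N_t\ge|X_t|+\eta$, $\mathbb EN_t=\mathbb E|X_{\rm end}|+\eta\le4$, and $\mathbb E\gamma_t\le\Gamma+2\eta^2$. By Lemma 2, a given block has no calm epoch for $X$ with probability at most $2^{1-3J}/\sqrt\eta\le\eta$.

Suppose that $Z\le\eta$. Then $G_t\le X_t+\eta$, and in each epoch $\sigma$ exceeds the corresponding quantity for $X$ by at most $\eta$. At the end of a calm epoch, therefore,
$$G_t+\kappa\sigma\le X_t+N_t+2\eta=2\gamma_t+3\eta .$$
Suppose in addition that block $u\ge3$ has a calm epoch and that $\max_t\gamma_t\le2^u\eta/4$. Then (5) holds at that epoch, and so $\theta_\tau\le2^u\eta$. Doob's maximal inequality now gives
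$$\Pr[\theta_\tau>2^u\eta]\le3\eta+\frac{4(\Gamma+2\eta^2)}{2^u\eta}.$$
Using $J\eta\le1/2$, we obtain
$$\mathbb E\theta_\tau\le8\eta+\sum_{u=3}^{J-1}2^u\eta\,\Pr[\theta_\tau>2^u\eta]\le4J\Gamma+15\eta .$$
With (8), this yields $g\le4J\Gamma+27J^2\eta$. With (9),
$$g'\le\Big(1-\frac1{4J}\Big)g+8J\eta .$$
The initial gap is at most $1$. After $4J^2$ rounds it is at most $e^{-J}+32J^2\eta\le33J^2\eta\le\varepsilon/2$. □

## REFERENCES

[1] Nir Ailon and Mehryar Mohri. 2008. An efficient reduction of ranking to classification. In *COLT*.

[2] David Blackwell. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

[3] E. M. Bronshtein and L. D. Ivanov. 1975. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 852–853.

[4] Donald L. Burkholder. 1973. Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

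[5] David Carmel, Elad Haramaty, Arnon Lazerson, and Liane Lewin-Eytan. 2020. Multi-objective ranking optimization for product search using stochastic label aggregation. In *WWW*.

[6] Sílvia Casacuberta, Parikshit Gopalan, Varun Kanade, Omer Reingold, Konstantinos Stavropoulos, and Pranay Tankala. 2026. Agnostic learning by imitating. arXiv:2611.05346.

[7] Ilias Diakonikolas and Mihalis Yannakakis. 2008. Succinct approximate convex Pareto curves. In *SODA*.

[8] John Duchi, Elad Hazan, and Yoram Singer. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12, 2121–2159.

[9] Isaac Gibbs and Ryan J. Tibshirani. 2025. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

[10] Parikshit Gopalan, Lunjia Hu, Michael P. Kim, Omer Reingold, and Udi Wieder. 2023. Loss minimization through the lens of outcome indistinguishability. In *ITCS*.

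[11] Parikshit Gopalan, Adam Tauman Kalai, Omer Reingold, Vatsal Sharan, and Udi Wieder. 2022. Omnipredictors. In *ITCS*.

[12] Úrsula Hébert-Johnson, Michael P. Kim, Omer Reingold, and Guy N. Rothblum. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

[13] Changsung Kang, Xuanhui Wang, Yi Chang, and Belle Tseng. 2012. Learning to rank with multi-aspect relevance for vertical search. In *WSDM*.

[14] Cheol Woo Kim, Jai Moondra, Roozbeh Nahavandi, Andrew Perrault, Milind Tambe, and Swati Gupta. 2026. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144.

[15] Michal Lukasik, Lin Chen, Harikrishna Narasimhan, Aditya Krishna Menon, et al. 2025. Bipartite ranking from multiple labels: On loss versus label aggregation. arXiv:2504.11284.

[16] Michinari Momma, Alireza Bagheri Garakani, and Yi Sun. 2019. Multi-objective relevance ranking. In *SIGIR Workshop on eCommerce*.

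[17] Christos H. Papadimitriou and Mihalis Yannakakis. 2000. On the approximability of trade-offs and optimal access of Web sources. In *FOCS*.

[18] Krysta M. Svore, Maksims N. Volkovs, and Christopher J. C. Burges. 2011. Learning to rank with multiple objective functions. In *WWW*.

[19] Stanisław J. Szarek. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 197–208.

[20] Luca Trevisan, Madhur Tulsiani, and Salil Vadhan. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*.

[21] Tobias Wegel, Federico Di Gennaro, Geelon So, and Fanny Yang. 2026. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997.

[22] Tobias Wegel, Geelon So, Junhyung Park, and Fanny Yang. 2025. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.
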